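# Sharp minimax estimation from few direct and arbitrarily many indirect observations

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We observe $m$ independent draws from an unknown distribution $G$, and $N$ further draws that have passed through a known dominated Markov kernel. Bickel and Ritov (1993) estimated $\int h\,dG$ efficiently when $N/m$ stays bounded and left open what happens when it does not. For bounded real $h$ we show that the minimax mean squared error over all $G$ lies between $\bar V/(\sqrt m+1)^2$ and $\bar V/m$, where $\bar V/m$ is the supremum of their information bound. This holds for every such kernel and all $m$ and $N$. When $m$ divides $N$, the risk is therefore within a factor 4 of $1/m$ times the minimax risk for $N/m$ indirect observations alone. We prove a local version for balls of radius $\rho\gg m^{-1/2}$. Given such a $\rho$ and a distance generated by countably many bounded test functions, one unbiased estimate is asymptotically minimax on all balls of radius at least $\rho$, uniformly in $N$ and the kernel. The global equivalence of risk and information bound extends to $D=o(\sqrt m)$ functionals and can fail when $D/\sqrt m\to\infty$.

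## 1 Introduction

Let $G$ be an unknown distribution on a measurable space $\mathcal U$, and let $K$ be a known Markov kernel from $\mathcal U$ to a space $\mathcal Y$. Write $GK$ for the law of $Y$ when $U\sim G$ and $Y$ given $U=u$ has law $K(u,\cdot)$. The data are independent variables

$$U_1,\dots,U_m\sim G,\qquad Y_1,\dots,Y_N\sim GK. \tag{1.1}$$

We wish to estimate $\theta=\theta(G)=\int h\,dG$. Throughout, $k=N/m$.

The model goes back to Ibragimov and Hasminskii (1983). Vardi and Zhang (1992) proved that maximum likelihood is efficient under multiplicative censoring, and van der Vaart (1994) did so for a class of regular kernels. Bickel and Ritov (1993) (BR) removed the conditions on $G$ and $K$ by reweighting the direct sample and binning the indirect one. The variance attained in these papers is the information bound $V_k(G)/m$, where

$$V_k(G)=\big\langle h-\theta,\,(I+kKT)^{-1}(h-\theta)\big\rangle_{L_2(G)}. \tag{1.2}$$

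Here $Kv(u)=E\{v(Y)\mid U=u\}$ and $Tf(y)=E_G\{f(U)\mid Y=y\}$ are the operators that BR call $E_U$ and $E_Y$.

All of these results keep $k$ bounded, although direct observations are usually the scarce ones. In their section 3, BR let $k\to\infty$ in (1.2). They suggest that the error may then be of smaller order than $m^{-1/2}$, even when the rate $N^{-1/2}$ is out of reach, and they pose a rigorous treatment as an open problem. The difficulty is that $V_k(G)$ may tend to zero at an unknown rate, so that remainders of order $o(m^{-1/2})$ are no longer negligible. Moreover the efficient score changes with $k$, and no Lindeberg condition is evident.

Two lines of later work bear on the question. The first lets the fraction of good observations vanish in special models. Zhang, Brown and Cai (2019), Xu, Witten and Shojaie (2025) and Testa et al. (2025) treat semi-supervised problems, where $Y$ is a coordinate of $U$. Daras, Cherapanamjeri and Daskalakis (2024) find rates for finite Gaussian mixtures with clean and noisy samples. Chen (2026) studies a small target sample combined with a large biased one, mainly in exponential families.

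The second line, which is closer to ours in method, treats linear functionals on convex models by duality. See Donoho and Liu (1991), Donoho (1994), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2021). For general sampling models it determines the risk up to a constant factor. For instance, with indirect observations only, Polyanskiy and Wu bound the quadratic risk above and below by a squared modulus of continuity, with a gap of $(1+\sqrt e)^2$. Bounds of this kind do not decide questions of efficiency.

We answer the question of BR in minimax form, for every dominated kernel and every bounded $h$. Let $R(m,N)$ be the minimax mean squared error over all $G$. For real $h$ we prove

$$\frac{\sup_GV_k(G)}{(\sqrt m+1)^2}\le R(m,N)\le\frac{\sup_GV_k(G)}{m}. \tag{1.3}$$

The ratio of the two sides depends on $m$ alone. Thus the largest information bound is the asymptotic minimax risk as soon as $m\to\infty$, however fast $N$ grows and however ill posed the indirect problem is. For integer $k$ we deduce

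$$R(m,N)\asymp \frac1m\,R(0,N/m) \tag{1.4}$$

with absolute constants. We also localize (1.3), and we construct an estimate that attains the local bound without being told which neighbourhood contains $G$.

The argument rests on two facts.

(i) For every bounded $v$ the estimate
$$\theta_v=\frac1m\sum_{i=1}^m(h-Kv)(U_i)+\frac1N\sum_{j=1}^Nv(Y_j) \tag{1.5}$$
is unbiased, and its variance is convex in $v$ and concave in $G$.

(ii) Near a saddle point of this variance, the supremum norm of the centred residual $h-Kv$ is controlled by the square root of the saddle value, uniformly in $k$. Otherwise a little mass placed where the residual is large would raise the variance. This supplies the missing Lindeberg condition, and it lets us perturb the least favourable $G$ linearly without losing positivity.

**Convention.** We write $Gf=\int f\,dG$, and $\delta_u$ is the point mass at $u$. For vectors, $|\cdot|$ is the Euclidean norm and $\operatorname{Var}$ is the trace of the covariance matrix. Operators act coordinatewise. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(G)$ or $L_2(GK)$ for the $G$ under discussion.

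Section 2 states the main results. Section 3 gives two deconvolution examples, shows that two of our conditions are sharp in order, and lists open problems. The proofs are in section 4.

## 2 Main Results

Let $\mathcal P$ be the set of all distributions on $\mathcal U$, and let $H^2(G,G')=\frac12\int(\sqrt{dG}-\sqrt{dG'})^2\le1$. The following assumptions are in force throughout.

R0: The measures $K(u,\cdot)$, $u\in\mathcal U$, are dominated by a $\sigma$-finite measure.

R1: $h:\mathcal U\to\mathbb R^D$ is measurable, bounded and not constant.

R2: $d$ is a pseudometric on $\mathcal P$ such that $d\le H$ and $d^2(G,\cdot)$ is convex for each $G$.

R0 is the setting of equation (1.1) of BR. R2 places no restriction on the model and only describes the neighbourhoods we use. Besides $H$ itself, two kinds of distance satisfy it.

- A *binned distance* is the Hellinger distance between the vectors of cell probabilities for a partition of $\mathcal U$ into $J$ cells.
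- A *test distance* is given by $d^2(G,G')=\frac12\sum_{i\ge1}2^{-i}(G\varphi_i-G'\varphi_i)^2$, with measurable $\varphi_i:\mathcal U\to[0,1]$. On a separable metric space the $\varphi_i$ can be chosen so that $d$ metrizes weak convergence.

Let $B(G_0,\rho)=\{G:d(G_0,G)\le\rho\}$. For $\mathcal G\subset\mathcal P$ put

$$R(m,N;\mathcal G)=\inf_{\tilde\theta}\sup_{G\in\mathcal G}E_G|\tilde\theta-\theta(G)|^2,\qquad \bar V_k(\mathcal G)=\sup_{G\in\mathcal G}V_k(G),$$

where the infimum is over all estimates. We omit $\mathcal G$ when $\mathcal G=\mathcal P$, and we write $\bar V_k(G_0,\rho)$ for $\bar V_k(B(G_0,\rho))$.

*The minimax risk and the information bound*

**Theorem 1:** *Let $m,N\ge1$.*

(i) *We have*
$$\frac{\bar V_k}{(\sqrt m+D)^2}\le R(m,N)\le\frac{\bar V_k}{m}. \tag{2.1}$$
*Moreover, with the infimum taken over $a\in\mathbb R^D$ and bounded $v:\mathcal Y\to\mathbb R^D$,*
$$\bar V_k=\inf_{a,v}\ \sup_u\Big\{|h(u)-a-Kv(u)|^2+k^{-1}K|v|^2(u)\Big\}. \tag{2.2}$$

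(ii) *For every ball $B=B(G_0,\rho)$ with $0<\rho\le1$,*
$$\bigg(1-4\sqrt{\frac{D}{\rho\sqrt m}}\bigg)\frac{\bar V_k(B)}{m}\le R(m,N;B)\le\frac{\bar V_k(B)}{m}. \tag{2.3}$$

If $K(u,\cdot)$ does not depend on $u$ and $h$ is an indicator, the left side of (2.1) is $1/\{4(\sqrt m+1)^2\}$. This is the exact binomial minimax risk of Hodges and Lehmann (1950), so for $D=1$ the lower bound is attained at every $m$.

For fixed $D$, part (ii) is asymptotically exact whenever $\rho\sqrt m\to\infty$. It is thus a finite sample version of the local asymptotic minimax theorem, with a matching upper bound and with an error that does not depend on $N$, $K$, $h$ or $G_0$.

*Reduction to indirect observations alone*

**Theorem 2:** *Let $D=1$.*

(i) *For all integers $m,k\ge1$,*
$$\frac{R(0,k)}{(\sqrt m+1)^2}\le R(m,mk)\le\frac{4R(0,k)}{m}. \tag{2.4}$$

(ii) *Fix $K$ and $h$, and suppose that $R(0,2n)/R(0,n)\to1$. Then $mR(m,mk)/R(0,k)\to1$ as $m,k\to\infty$ in any manner.*

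For example, if $R(0,n)\asymp n^{-\alpha}$, then $R(m,N)\asymp m^{-(1-\alpha)}N^{-\alpha}$ for all $N\ge m$. When $0<\alpha<1$ and $m,k\to\infty$, this is of smaller order than the risk from either sample by itself.

Letting $k\to\infty$ in (2.2) shows exactly when the rate $m^{-1/2}$ can be improved uniformly in $G$.

**Corollary 1:** *Fix $K$ and $h$, and let $m,k\to\infty$. Then $mR(m,N)\to\inf_v\sup_u|h-Kv|^2(u)$, the infimum being over bounded $v$. In particular, $R(m,N)=o(1/m)$ if and only if $h$ is a uniform limit of such functions $Kv$.*

*One estimate for all neighbourhoods*

The upper bound in (2.3) uses an estimate that depends on the ball. We remove this dependence by sample splitting, as in Klaassen (1987). The device of solving a linear minimax problem over a region chosen from the data is also used by Ignatiadis and Wager (2022).

A *pilot of accuracy $\zeta$* is an estimate $\tilde G$ based on $U_1,\dots,U_\ell$, $\ell<m$, which takes countably many values in $\mathcal P$ and satisfies $\sup_GE_Gd^4(\tilde G,G)\le\zeta^4$. By Lemma 4.5 we may take $\zeta^2=J/\ell$ for a binned distance and $\zeta^2=4/\ell$ for a test distance.

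Fix $0<r\le1$. For each possible value of $\tilde G$, let $\hat v$ be the function given by Lemma 4.3 for the ball $B(\tilde G,r)$ and $\eta=1/m$. It is a bounded function that nearly minimizes the largest variance of (1.5) on that ball. Define

$$\hat\theta=\frac1{m-\ell}\sum_{i=\ell+1}^m(h-K\hat v)(U_i)+\frac1N\sum_{j=1}^N\hat v(Y_j). \tag{2.5}$$

In Theorems 3(ii) and 4 we consider sequences of problems in which everything may vary, including the spaces, $K$, $h$, $d$ and $N$. We require only that $0<\rho\le1$ and

$$\ell/m\to0,\qquad \zeta/r\to0,\qquad r/\rho\to0,\qquad mr^2\to\infty. \tag{2.6}$$

For a binned distance, (2.6) can be arranged whenever $J=o(m\rho^2)$. Indeed, with $y=\{J/(m\rho^2)\}^{1/5}$, take $\ell=\lceil ym\rceil$ and $r=y\rho$. For a test distance, the same choice with $J=4$ works whenever $m\rho^2\to\infty$.

**Theorem 3:** (i) *For every $G$ the estimate $\hat\theta$ is unbiased, and*
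$$\frac{V_k(G)}m\le E_G|\hat\theta-\theta|^2\le\Big(1+\frac1m\Big)\Big(1+\frac\zeta r\Big)^4\,\frac{\bar V_k(G,r)}{m-\ell}. \tag{2.7}$$

(ii) *Suppose that (2.6) holds and $D=o(\rho\sqrt m)$. Then, uniformly over all nonempty unions $\mathcal G$ of balls of radius at least $\rho$,*
$$\sup_{G\in\mathcal G}E_G|\hat\theta-\theta|^2\sim R(m,N;\mathcal G)\sim\frac{\bar V_k(\mathcal G)}m. \tag{2.8}$$

The next corollary treats a fixed $G$. For finite $\kappa$ it returns the variance of BR. For $\kappa=\infty$ it shows that the limit in their equation (3.8) is attained. Let $V_\infty(G)$ be the squared norm of the projection of $h$ on the null space of $T$.

**Corollary 2:** *Fix $K$ and $h$, and let the $\sigma$-field of $\mathcal Y$ be countably generated. There is a test distance with the following property. If $\ell/m\to0$, $r\to0$, $\ell r^2\to\infty$ and $k\to\kappa\in(0,\infty]$, then $mE_G|\hat\theta-\theta|^2\to V_\kappa(G)$ for every $G$.*

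The same estimate gives confidence intervals. Let $Z$ be standard normal.

**Theorem 4:** *Let $D=1$ and $z>0$, and suppose that (2.6) holds.*

(i) *With $\hat\sigma^2=\bar V_k(\tilde G,r)/m$,*
$$\liminf\ \inf_{G\in\mathcal P}P_G(|\hat\theta-\theta|\le z\hat\sigma)\ge P(|Z|\le z).$$

(ii) *Let $B=B(G_0,\rho)$, for any sequence of centres $G_0$, and let $\sigma^2=\bar V_k(B)/m$. Every sequence of estimates $\tilde\theta$ satisfies*
$$\liminf\ \sup_{G\in B}P_G(|\tilde\theta-\theta|>z\sigma)\ge P(|Z|>z).$$
*For $\tilde\theta=\hat\theta$ the supremum converges to $P(|Z|>z)$.*

The proofs proceed as follows.

1. We identify $V_k(G)/m$ with the smallest variance in the class (1.5), and control the growth of $\bar V_k(G_0,\rho)$ in $\rho$ (Lemmas 4.1 and 4.2).
2. We construct an approximate saddle point and bound it in the supremum norm (Lemma 4.3). This is the main step.
3. We perturb the least favourable distribution in the direction of the residual and apply a weighted information inequality (Lemma 4.4). Theorems 1 and 2 follow.
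4. We construct the pilots (Lemma 4.5) and condition on them to prove Theorems 3 and 4.

## 3 Examples, sharpness, open problems

*Gaussian errors*

Let $\mathcal U=[-1,1]$, $Y=U+Z$ and $h(u)=|u|$. Put $e_n=\beta\log\log n/\log n$, where $\beta=0.2801\ldots$ is Bernstein's constant.

Cai and Low (2011, Theorem 4) estimate $n^{-1}\sum|u_i|$ from independent $N(u_i,1)$ variables with mean squared error at most $(1+o(1))e_n^2$, uniformly over $[-1,1]^n$. In the proof of their Theorem 3 they construct two distributions on $[-1,1]$ whose values of $\theta$ differ by $(2+o(1))e_n$, while the $\chi^2$ distance between the corresponding laws of $(Y_1,\dots,Y_n)$ tends to zero. Since $n^{-1}\sum|U_i|$ has variance at most $1/n$, these facts give $R(0,n)\sim e_n^2$. Theorem 2(ii) and monotonicity in $N$ now yield

$$R(m,N)\sim\frac{\beta^2}{m}\left(\frac{\log\log(N/m)}{\log(N/m)}\right)^2\qquad\text{whenever } m\to\infty,\ N/m\to\infty. \tag{3.1}$$

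This example also shows that the supremum over $B$ in (2.3) cannot be dropped. If $G_0$ is supported on two points, then $T$ is injective on a finite dimensional space, and $V_k(G_0)/m=O(1/N)$. But $\bar V_k(G_0,\rho)\ge\rho^2\bar V_k$ by Lemma 4.2. Hence the risk on any fixed ball around $G_0$ has the order (3.1).

*Laplace errors*

In the next example the information bound at a fixed $G$ is the correct answer, even for $m$ barely larger than $N^{1/5}$.

**Proposition 1.** *Let $Y=U+\varepsilon$ on $\mathbb R$, where $\varepsilon$ has density $\frac12e^{-|y|}$, and let $h(u)=1(u\le0)$. Suppose that near $0$ the distribution $G$ has a density which is continuous at $0$ with value $\gamma>0$. Let $q$ be the density of $GK$. If $N/m\to\infty$ and $N/m^5\to0$, then a version of $\hat\theta$ that does not depend on $G$ satisfies*
$$E_G(\hat\theta-\theta)^2\sim\frac{V_k(G)}m\sim\frac{\gamma^{3/4}q(0)^{1/4}}{2\sqrt2}\,m^{-3/4}N^{-1/4}. \tag{3.2}$$
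*The same expression is asymptotic to the minimax risk on the Hellinger ball around $G$ of radius $\rho$, whenever $m^{-1}\ll\rho^2\ll k^{-1/4}$.*

*The number of functionals*

By (2.1), $mR(m,N)\sim\bar V_k$ if $D=o(\sqrt m)$, and the two have the same order if $D=O(\sqrt m)$. This range cannot be enlarged.

**Proposition 2.** *For each $D\ge2$ there is a model with finite $\mathcal U$ and $\mathcal Y$ in which $\bar V_k=1$ for all $k$, while for every $m$*
$$\lim_{N\to\infty}mR(m,N)\le C(\sqrt m/D)^{2/3}.$$
*Here $C$ is an absolute constant.*

*The number of cells*

For a binned distance, Theorem 3(ii) applies when the number of cells is $o(m\rho^2)$. In general no estimate can do with less.

**Proposition 3.** *Let $\rho\to0$, $m\rho^2\to\infty$, $k\rho^2\to\infty$ and $J\le m$. There are models with $D=1$, in which $\mathcal U$ has $2J+3$ points, such that every estimate $\tilde\theta$ satisfies*
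$$\sup_{G\in B}E_G(\tilde\theta-\theta)^2\ge(1+o(1))\Big(1+\frac{J}{64m\rho^2}\Big)R(m,N;B)$$
*for some Hellinger ball $B$ of radius $\rho$.*

*Open problems*

Our estimate is built for a given $h$, whereas BR obtain one distribution that serves for all $h$. We do not know when this remains possible with $N/m$ unrestricted. On finite spaces (2.2) is a convex quadratically constrained program, but we have not given an algorithm for general spaces. We have also not treated undominated kernels, or kernels that contain an unknown parameter.

## 4 Lemmas and proofs

For $v\in L_2(GK)$ put
$$S(v,G)=\operatorname{Var}_G(h-Kv)+k^{-1}\operatorname{Var}_{GK}(v).$$
The estimate (1.5) has mean squared error $S(v,G)/m$. Adding a constant to $v$ does not change $S$. The operators $K$ and $T$ are adjoint contractions.

**Lemma 4.1.** *Fix $G$ and $v\in L_2(GK)$. Put $f=(I+kKT)^{-1}(h-\theta)$, $v_0=v-GKv$ and $g=h-\theta-Kv_0$. Then*
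$$V_k(G)=\langle h,f\rangle=\|f\|^2+k\|Tf\|^2=\sup_{G\phi=0}\big\{2\langle h,\phi\rangle-\|\phi\|^2-k\|T\phi\|^2\big\}, \tag{4.1}$$
$$S(v,G)=V_k(G)+\|g-f\|^2+k^{-1}\|v_0-kTf\|^2. \tag{4.2}$$
*Consequently $V_k(G)$ is the infimum of $S(v,G)$ over bounded $v$. Both $S(v,\cdot)$ and $V_k$ are concave. If also $v\in L_2(G'K)$ and $0<s<1$, then*
$$S(v,(1-s)G+sG')\ge(1-s)S(v,G)+s(1-s)\,G'\big(|g|^2+k^{-1}K|v_0|^2\big). \tag{4.3}$$

**Proof.** Integrating $f+kKTf=h-\theta$ gives $Gf=0$. Since $I+kKT$ is positive definite, (4.1) follows. Put $w=v_0-kTf$, so that $g=f-Kw$. Then
$$S(v,G)=\|f-Kw\|^2+k^{-1}\|kTf+w\|^2.$$
The cross terms cancel by adjointness, which gives (4.2).

For any two distributions $P,P'$,
$$\operatorname{Var}_{(1-s)P+sP'}\phi=(1-s)\operatorname{Var}_P\phi+s\operatorname{Var}_{P'}\phi+s(1-s)|P\phi-P'\phi|^2.$$
This proves concavity. The last two terms add up to at least $s(1-s)P'|\phi-P\phi|^2$, which proves (4.3). $\square$

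Since $V_k(G)\ge\operatorname{Var}_G(h)/(1+k)$, the quantity $\bar V_k(G_0,\rho)$ is positive for every $\rho>0$.

**Lemma 4.2.** *If $F\ge0$ is concave on $\mathcal P$ and $0<\rho\le\rho'$, then*
$$\sup_{B(G_0,\rho')}F\le(\rho'/\rho)^2\sup_{B(G_0,\rho)}F.$$

**Proof.** Let $G\in B(G_0,\rho')$ and $s=(\rho/\rho')^2$. By R2, $(1-s)G_0+sG\in B(G_0,\rho)$. The value of $F$ there is at least $sF(G)$. $\square$

**Lemma 4.3.** *Let $0<\rho\le1$, $0<\eta\le1$, $B=B(G_0,\rho)$ and $W=\bar V_k(B)$. There are a bounded $v$, a vector $a$ and a distribution $G^*\in B(G_0,(1+\eta)\rho)$ such that $g=h-a-Kv$ satisfies $G^*g=0$ and the following hold.*

(a) *$S(v,G)\le(1+\eta)W$ for all $G\in B$.*

(b) *Everywhere on $\mathcal U$ and $\mathcal Y$ respectively,*
$$|g|^2+k^{-1}K|v|^2\le(1+\eta)W/\rho^2,\qquad |v|^2\le(1+\eta)k^2W/\rho^2.$$

(c) *Under $G^*$, both $\langle h,g\rangle$ and $\|g\|^2+k\|Tg\|^2$ lie between $(1-\eta)W$ and $(1+\eta)W$.*

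**Proof.** A dominated family has an equivalent countable subfamily (Halmos and Savage (1949)). Hence there is a countably supported $G^\circ$ such that $Q^\circ=G^\circ K$ dominates every $K(u,\cdot)$. For $0<\epsilon<1$ put
$$G^\epsilon=(1-\epsilon)G+\epsilon G^\circ,\qquad \mathcal C=\{G^\epsilon:G\in B\},\qquad W_\epsilon=\bar V_k(\mathcal C).$$
The set $\mathcal C$ is convex and lies in $B(G_0,\sqrt{\rho^2+\epsilon})$. By concavity and Lemma 4.2,
$$(1-\epsilon)W\le W_\epsilon\le(1+\epsilon/\rho^2)W. \tag{4.4}$$

*Step 1: a minimax function.* For $P\in\mathcal C$ and $c>W_\epsilon$, let
$$\mathcal F(P,c)=\{v\in L_2(PK):Q^\circ v=0,\ S(v,P)\le c\}.$$
The measure $PK$ is equivalent to $Q^\circ$, and $PK\ge\epsilon Q^\circ$. Thus for $v\in\mathcal F(P,c)$,
$$kc\ge PK|v-PKv|^2\ge\epsilon\,Q^\circ|v-PKv|^2\ge\epsilon|PKv|^2. \tag{4.5}$$
So $\mathcal F(P,c)$ is bounded, closed and convex in $L_2(PK)$, and hence weakly compact. The inclusion of $L_2(PK)$ in $L_2(Q^\circ)$ is continuous. Therefore $\mathcal F(P,c)$ is weakly compact in $L_2(Q^\circ)$ as well.

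These sets have the finite intersection property. To see this, take $P_1,\dots,P_p\in\mathcal C$ and $c>W_\epsilon$, and consider the convex set
$$\{x\in\mathbb R^p:\text{ for some bounded }v,\ x_i\ge S(v,P_i)\text{ for all }i\}.$$
If it missed $(-\infty,c)^p$, separation would give probability weights $\alpha_i$ with $\sum\alpha_iS(v,P_i)\ge c$ for every bounded $v$. Concavity would then give $V_k(\sum\alpha_iP_i)\ge c>W_\epsilon$, which is impossible.

Hence there is a $v^*$ with $Q^\circ v^*=0$ and
$$S(v^*,P)\le W_\epsilon\quad\text{for all }P\in\mathcal C. \tag{4.6}$$
For any $G\in\mathcal P$, the mixture $(1-\rho^2)G_0+\rho^2G$ belongs to $B$. It follows that $v^*\in L_2(GK)$ for every $G$, including point masses.

*Step 2: a bound on the residual.* Choose $G_j\in B$ so that $P_j=G_j^\epsilon$ satisfies $V_k(P_j)\to W_\epsilon$. Put
$$c_j=P_jKv^*,\qquad v_j=v^*-c_j,\qquad g_j=h-P_jh-Kv_j,\qquad w_j=|g_j|^2+k^{-1}K|v_j|^2.$$
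Fix $u\in\mathcal U$ and $0<s<1$, and let $G'=(1-s)G_j+s\delta_u$. Then $d^2(G_0,G')\le(1-s)\rho^2+s$. Apply Lemma 4.2 to the function $G\mapsto S(v^*,G^\epsilon)$ and use (4.6). This gives
$$S(v^*,(G')^\epsilon)\le(1-s+s/\rho^2)W_\epsilon.$$
On the other hand, $(G')^\epsilon=(1-s)P_j+s\delta_u^\epsilon$, so (4.3) gives
$$S(v^*,(G')^\epsilon)\ge(1-s)V_k(P_j)+s(1-s)(1-\epsilon)w_j(u).$$
Combining the two,
$$s(1-s)(1-\epsilon)\sup_uw_j(u)\le sW_\epsilon/\rho^2+(1-s)\{W_\epsilon-V_k(P_j)\}.$$
Divide by $s$, let $j\to\infty$, and then let $s\to0$. We obtain
$$\limsup_j\ \sup_uw_j(u)\le M^2\equiv\frac{W_\epsilon}{(1-\epsilon)\rho^2}. \tag{4.7}$$

*Step 3: a bound on $v^*$.* Let $f_j$ and $T_j$ be the objects of Lemma 4.1 under $P_j$. By (4.2) and (4.6), with norms taken under $P_j$,
$$\|g_j-f_j\|^2+k^{-1}\|v_j-kT_jf_j\|^2\le W_\epsilon-V_k(P_j)\to0. \tag{4.8}$$
Here $k$ is fixed. Hence $\|v_j-kT_jg_j\|\to0$, and the same convergence holds in $L_2(Q^\circ)$.

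By (4.5) the $c_j$ are bounded, so along a subsequence $c_j\to c_\infty$. Since $|T_jg_j|\le\sup|g_j|$, (4.7) yields $|v^*-c_\infty|\le kM$ almost everywhere $Q^\circ$. Redefine $v^*$ on a $Q^\circ$-null set so that this holds everywhere. This changes neither $Kv^*$ nor $w_j$.

Finally take $v=v_j$, $a=P_jh$ and $G^*=P_j$, with $\epsilon$ small and then $j$ large. For $G\in B$, concavity gives $S(v,G)\le W_\epsilon/(1-\epsilon)$, which with (4.4) proves (a). Part (b) follows from (4.7) and the bound on $v^*$. Part (c) follows from (4.1), (4.4) and (4.8). $\square$

The next lemma is a weighted van Trees inequality of the kind studied by Gill and Levit (1995). For $D=1$ its prior is a symmetric beta law, as in Hodges and Lehmann (1950).

**Lemma 4.4.** *Let $m,N\ge0$. Suppose that $g:\mathcal U\to\mathbb R^D$ and $\tau>0$ satisfy $G^*g=0$ and $\tau\sup|g|\le1$. Let $\mathcal I>0$ satisfy $\mathcal I\ge m\|g\|^2+N\|Tg\|^2$ under $G^*$. Define $dG_s=(1+\tau s\cdot g)\,dG^*$ for $s\in\mathbb R^D$, $|s|<1$. There is a prior on $s$ under which the Bayes risk for $\theta(G_s)$ is at least*
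$$\frac{\langle h,g\rangle^2}{(\sqrt{\mathcal I}+D/\tau)^2}. \tag{4.9}$$

**Proof.** With respect to their law at $s=0$, the data have density
$$p_s=\prod_i\{1+\tau s\cdot g(U_i)\}\prod_j\{1+\tau s\cdot Tg(Y_j)\}.$$
The trace of the Fisher information is
$$i(s)=\tau^2\Big\{m\int\frac{|g|^2}{1+\tau s\cdot g}\,dG^*+N\int\frac{|Tg|^2}{1+\tau s\cdot Tg}\,dG^*K\Big\}.$$
Put $w(s)=1-|s|^2$. The average of $1/(1+x)$ and $1/(1-x)$ is $1/(1-x^2)$, so
$$\tfrac12\{i(s)+i(-s)\}\le\tau^2\mathcal I/w(s). \tag{4.10}$$

Take the prior density $\pi\propto w^{\alpha-1}$ with $\alpha>0$. Then $|s|^2$ has the beta law with parameters $(D/2,\alpha)$, so that
$$Ew=\frac{2\alpha}{2\alpha+D},\qquad E|s|^2=\frac D{2\alpha}Ew.$$
Define
$$\Lambda=\frac{\nabla(w\pi p_s)}{\pi p_s}=w\,\nabla\log p_s-2\alpha s.$$
The score has conditional mean zero and the prior is symmetric. Thus (4.10) gives
$$E|\Lambda|^2=E\{w^2i(s)\}+4\alpha^2E|s|^2\le(\tau^2\mathcal I+2\alpha D)\,Ew.$$

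It suffices to consider bounded estimates $\tilde\theta$. The function $w\pi p_s$ vanishes on the unit sphere and has an integrable gradient. The divergence of $s\mapsto\theta(G_s)$ is $\tau\langle h,g\rangle$. Integration by parts therefore gives
$$E\big[\{\tilde\theta-\theta(G_s)\}\cdot\Lambda\big]=\tau\langle h,g\rangle\,Ew.$$
By the Cauchy–Schwarz inequality,
$$E|\tilde\theta-\theta(G_s)|^2\ge\frac{\tau^2\langle h,g\rangle^2}{\{1+D/(2\alpha)\}(\tau^2\mathcal I+2\alpha D)}.$$
With $2\alpha=\tau\sqrt{\mathcal I}$, the denominator equals $(\tau\sqrt{\mathcal I}+D)^2$. $\square$

**Proof of Theorem 1.** Both upper bounds follow from (1.5) and Lemma 4.3(a) on letting $\eta\to0$. Note that $\mathcal P$ is a ball of radius 1.

For the lower bound in (2.1), take $G^*$ and $g$ from Lemma 4.3 with $\rho=1$. Apply Lemma 4.4 with $\tau^{-2}=(1+\eta)\bar V_k$ and $\mathcal I=(1+\eta)m\bar V_k$, and let $\eta\to0$.

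Lemma 4.3(b) shows that the right side of (2.2) is at most $\bar V_k$. Conversely, for every $G$ the integral of the expression in braces is at least $S(v,G)\ge V_k(G)$. This proves (2.2).

For (2.3), put $x=\{D/(\rho\sqrt m)\}^{1/2}$. We may assume $x<1/4$. Apply Lemma 4.3 with radius $(1-x)\rho$, and put $W'=\bar V_k(G_0,(1-x)\rho)$. By Lemma 4.2, $W'\ge(1-x)^2\bar V_k(B)$. Let $\tau=x\rho/\sqrt{W'}$. Then
$$\tau\sup|g|\le x\sqrt{1+\eta}/(1-x)\le1.$$
Since $|\sqrt{1+y}-1|\le|y|$,
$$d(G^*,G_s)\le H(G^*,G_s)\le\tau\|g\|/\sqrt2\le x\rho\sqrt{(1+\eta)/2}.$$
Also $d(G_0,G^*)\le(1+\eta)(1-x)\rho$. So all the $G_s$ lie in $B$ when $\eta$ is small. Apply Lemma 4.4 with $\mathcal I=(1+\eta)mW'$ and let $\eta\to0$. This gives
$$R(m,N;B)\ge\frac{W'}{m(1+x)^2}\ge\Big(\frac{1-x}{1+x}\Big)^2\frac{\bar V_k(B)}m\ge(1-4x)\frac{\bar V_k(B)}m.\qquad\square$$

**Proof of Theorem 2.** The estimate $a+k^{-1}\sum_{j\le k}v(Y_j)$ has squared bias at most $G(h-a-Kv)^2$ and variance at most $GKv^2/k$. By (2.2), $R(0,k)\le\bar V_k$. By (2.1) with $m=1$, $R(0,k)\ge R(1,k)\ge\bar V_k/4$. Thus
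$$R(0,k)\le\bar V_k\le4R(0,k), \tag{4.11}$$
and (2.4) follows from (2.1).

For (ii), fix $L\ge1$ and let $n=\lfloor k/L\rfloor$. Take $G^*$ and $g$ from Lemma 4.3 for the ratio $k$ and $\rho=1$. Apply Lemma 4.4 to no direct and $n$ indirect observations, with $\tau^{-2}=(1+\eta)\bar V_k$ and $\mathcal I=(1+\eta)\bar V_k/L$. Letting $\eta\to0$ gives
$$\bar V_k\le(1+L^{-1/2})^2R(0,n).$$
The hypothesis and monotonicity imply $R(0,n)/R(0,k)\to1$. Since $L$ is arbitrary, (4.11) gives $\bar V_k\sim R(0,k)$. Now use (2.1). $\square$

**Lemma 4.5.** *There is a pilot with $\zeta^2=J/\ell$ for every binned distance, and one with $\zeta^2=4/\ell$ for every test distance.*

**Proof.** For a binned distance, put the empirical mass of each cell on a fixed point of that cell. Let $X$ be binomial with mean $\mu$. If $\mu\ge1$, then
$$E(\sqrt X-\sqrt\mu)^4\le E(X-\mu)^4/\mu^2\le(3\mu^2+\mu)/\mu^2\le4.$$
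If $\mu<1$, the left side is at most $E(X-\mu)^2\le1$. Minkowski's inequality now gives $(Ed^4)^{1/2}\le J/\ell$.

For a test distance, Jensen's inequality shows that the empirical distribution $\mathbb G_\ell$ satisfies
$$Ed^4(\mathbb G_\ell,G)\le\tfrac14\sup_iE(\mathbb G_\ell\varphi_i-G\varphi_i)^4\le\ell^{-2}.$$
The space $(\mathcal P,d)$ is separable. Let $\tilde G$ be the first member of a fixed dense sequence that lies within $\ell^{-1/2}$ of $\mathbb G_\ell$. $\square$

**Proof of Theorem 3.** The pilot takes countably many values, so $\hat\theta$ is measurable. It is bounded by Lemma 4.3(b). Given the pilot, it is unbiased, with variance between $S(\hat v,G)/m$ and $S(\hat v,G)/(m-\ell)$. This gives the lower bound in (2.7).

Put $\Delta=d(\tilde G,G)$. Then $G\in B(\tilde G,r+\Delta)$ and $B(\tilde G,r)\subset B(G,r+\Delta)$. Apply Lemma 4.2 first to $S(\hat v,\cdot)$ and then to $V_k$:
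$$S(\hat v,G)\le\Big(1+\frac1m\Big)\Big(1+\frac\Delta r\Big)^2\bar V_k(\tilde G,r)\le\Big(1+\frac1m\Big)\Big(1+\frac\Delta r\Big)^4\bar V_k(G,r).$$
Taking expectations and using Minkowski's inequality proves (2.7).

Suppose that $G\in B(G_0,\rho')\subset\mathcal G$ with $\rho'\ge\rho$. Then
$$\bar V_k(G,r)\le\bar V_k(G_0,\rho'+r)\le(1+r/\rho)^2\,\bar V_k(\mathcal G).$$
So the largest risk of $\hat\theta$ on $\mathcal G$ is at most $(1+o(1))\bar V_k(\mathcal G)/m$. Applying (2.3) to each of the balls that make up $\mathcal G$ gives $R(m,N;\mathcal G)\ge(1-o(1))\bar V_k(\mathcal G)/m$. Neither error term depends on $\mathcal G$. $\square$

**Proof of Corollary 2.** Let $v_1,v_2,\dots$ be the simple functions with rational values over a countable algebra that generates the $\sigma$-field of $\mathcal Y$. They are dense in every $L_2(GK)$. As test functions take the coordinates of $h-Kv_i$ and $Kv_i$, together with $|h-Kv_i|^2$ and $K|v_i|^2$, all rescaled to $[0,1]$. Both variances in $S(v_i,\cdot)$ are then $d$-continuous. Therefore
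$$\limsup\bar V_k(G,r)\le\inf_i\big\{\operatorname{Var}_G(h-Kv_i)+\kappa^{-1}\operatorname{Var}_{GK}v_i\big\}=V_\kappa(G).$$
For $\kappa=\infty$, the last equality holds because the range of $K$ contains the constants and has the null space of $T$ as its orthogonal complement. By the spectral theorem, $V_k(G)\to V_\kappa(G)$. Now use (2.7). $\square$

**Proof of Theorem 4.** The event $\Delta\le r$ has probability at least $1-(\zeta/r)^4$. Condition on a pilot value in this event. Then $\hat\theta-\theta$ is a sum of independent centred terms. By Lemma 4.3(a), their total variance is at most $(1+o(1))\hat\sigma^2$. By Lemma 4.3(b), each term is bounded by
$$\frac{2\sqrt{2m}\,\hat\sigma}{r(m-\ell)}=o(\hat\sigma).$$
Take any sequence of distributions $G$ and of such pilot values. By Lindeberg's theorem, every subsequence has a further subsequence along which $(\hat\theta-\theta)/\hat\sigma$ converges to $N(0,s^2)$ for some $0\le s\le1$. This proves (i).

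If $G\in B$ and $\Delta\le r$, then $B(\tilde G,r)\subset B(G_0,\rho+2r)$. Hence $\hat\sigma\le(1+2r/\rho)\sigma$, which gives the upper bound for $\hat\theta$ in (ii).

For the lower bound, put $x=(\rho\sqrt m)^{-1/2}$, which tends to 0. Apply Lemma 4.3 with radius $(1-x)\rho$ and $\eta=x/2$. Then $d(G_0,G^*)\le(1-x/2)\rho$, and $W'=\bar V_k(G_0,(1-x)\rho)\sim m\sigma^2$. Define
$$dG_t=\big(1+tg/\sqrt{mW'}\big)\,dG^*.$$
For fixed $t$, the perturbation is uniformly $O(x^2)$, and $H(G^*,G_t)=O(m^{-1/2})=O(x^2\rho)$. So eventually $G_t\in B$.

The log likelihood ratio of $G_t$ to $G^*$ is $\sum_i\log(1+t\xi_i)$. Under $G^*$ the $\xi_i$ are independent, centred and uniformly $O(x^2)$, and $\sum E\xi_i^2\to1$ by Lemma 4.3(c). The submodel is therefore locally asymptotically normal with information 1. By (c) again, $\{\theta(G_t)-\theta(G^*)\}/\sigma\to t$.

For such a sequence, the local asymptotic minimax theorem bounds the limiting maximal risk below by $EL(Z)$, for every subconvex loss $L$ (van der Vaart and Wellner (1996), Theorem 3.11.5). Take $L(y)=1(|y|>z)$. $\square$

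**Proof of Proposition 1.** Put $b_0=k^{-1/4}$ and $b=\{q(0)/\gamma\}^{1/4}b_0$. By hypothesis $b_0\to0$ and $mb_0\to\infty$. Choose integers $L\to\infty$ with $L^2=o(mb_0)$. Partition $\mathbb R$ at the points $i/L$ and $ib_0/L$, $|i|\le L^2$, and let $d$ be the resulting binned distance. Then $J=O(L^2)$, so we can choose $\ell=o(m)$ and $r$ with $J/\ell\ll r^2\ll b_0$.

Hellinger balls are contained in $d$-balls of the same radius. By (2.3) and (2.7), it is therefore enough to show that
$$(1-o(1))\,2^{-3/2}\gamma b\le V_k(G)\le\bar V_k(G,\rho)\le(1+o(1))\,2^{-3/2}\gamma b\quad\text{if }\rho^2=o(b_0). \tag{4.12}$$
We use the identity $K(\psi-\psi'')=\psi$, valid for bounded $\psi$ with Lipschitz derivative.

Let $P$ be a $C^2$ function that equals $h$ outside a compact set. Put $v(y)=P(y/b)-b^{-2}P''(y/b)$, so that $Kv(u)=P(u/b)$. Since $1/k=\gamma b^4/q(0)$, we have uniformly in $u$
$$w(u)\equiv(h-Kv)^2(u)+k^{-1}Kv^2(u)=(h-P)^2(u/b)+\frac{\gamma b}{q(0)}\Big\{\tfrac12e^{-|u|}\int(P'')^2+o(1)\Big\}.$$
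Let $w^+$ equal, on each cell, the supremum of $w$ over that cell. Use the fine grid for the first term, the coarse grid for the second, and the identity $q(0)=\int\frac12e^{-|u|}dG$. This gives
$$Gw^+=\gamma b\Big\{\int(h-P)^2+\int(P'')^2+o(1)\Big\}. \tag{4.13}$$
For $G'\in B(G,\rho)$,
$$\sqrt{V_k(G')}\le\sqrt{G'w^+}\le\sqrt{Gw^+}+\rho\sqrt{2\sup w},$$
and the last term is $o(\sqrt b)$.

Next let $\Psi$ be odd and compactly supported, with Lipschitz derivative. Define $\phi$ by
$$\phi\,dG=\gamma\{\Psi''(u/b)-b^2\Psi(u/b)\}\,du.$$
Then $G\phi=0$ and $T\phi(y)=-\gamma b^2\Psi(y/b)/q(y)$. By (4.1),
$$V_k(G)\ge\gamma b\Big\{2\int h\Psi''-\int(\Psi'')^2-\int\Psi^2+o(1)\Big\}. \tag{4.14}$$

Let $P_0(x)=\frac12e^{-x/\sqrt2}\cos(x/\sqrt2)$ for $x\ge0$, and let $P_0(-x)=1-P_0(x)$. This function is $C^3$, and $P_0''''=h-P_0$ away from $0$. Integration by parts gives
$$\int(h-P_0)^2+\int(P_0'')^2=\int h\,(h-P_0)=2^{-3/2}.$$
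So the expressions in braces in (4.13) and (4.14) both equal $2^{-3/2}+o(1)$ for $P=P_0$ and $\Psi=P_0''$. Since $h-P_0$ and its derivatives decay exponentially, smooth cutoffs give admissible $P$ and $\Psi$ with values arbitrarily close to these. This proves (4.12). $\square$

**Proof of Proposition 2.** Let $\mathcal U=\{-1,1\}^D$ with uniform distribution $\nu$, and let $h(x)=x/\sqrt D$. Given $U=x$, let $Y=(A,\prod_{i\in A}x_i)$, where $A$ is uniform on the subsets of $\{1,\dots,D\}$ of size different from 1. Under $\nu$ we have $Th=0$, so $V_k(\nu)=1$. Since $|h|=1$, it follows that $\bar V_k=1$.

Suppose first that $Q=GK$ is known. The distributions with this image have $\nu$-densities $p_0(x)+t\cdot x$, where $t$ ranges over a compact convex set $\mathcal T$ containing 0. Call them $G_t$. Then $\theta(G_t)=\theta(G_0)+t/\sqrt D$. These densities have a common even part $e$, with $\nu e=1$, and each lies between $0$ and $2e$. Hence
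$$|y\cdot x|\le2e(x)\qquad\text{for } y\in\mathcal T-\mathcal T. \tag{4.15}$$

Put $\psi(x)=x\,1(e(x)\le12)$ and $\Sigma=\int\psi(x)x^{\mathsf T}d\nu$. We have $\nu(e>12)\le1/12$ and $\int(y\cdot x)^4d\nu\le3|y|^4$. The Cauchy–Schwarz inequality then gives $\Sigma\ge I/2$. Also $G_t\psi=G_0\psi+\Sigma t$.

Let $\bar\psi=m^{-1}\sum\psi(U_i)$, and let $\hat t$ minimize $\frac12t^{\mathsf T}\Sigma t-t\cdot(\bar\psi-G_0\psi)$ over $\mathcal T$. With $\xi=\bar\psi-G_t\psi$, the first order condition gives $\frac12|\hat t-t|^2\le(\hat t-t)\cdot\xi$. Thus
$$\tfrac14|\hat t-t|^2\le F(\xi),\qquad F(z)\equiv\sup_{y\in\mathcal T-\mathcal T}\big(y\cdot z-\tfrac14|y|^2\big).$$
The function $F$ is convex. By symmetrization, $EF(\xi)\le EF\{2m^{-1}\sum\epsilon_i\psi(U_i)\}$, where the $\epsilon_i$ are independent random signs.

Let $X,X_1,X_2,\dots$ be independent with law $\nu$. If $\Phi$ is even and convex with $\Phi(0)=0$, then
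$$E\Phi(\epsilon_1\psi(U_1))=\int_{e\le12}\Phi\,e\,d\nu\le12E\Phi(X)\le E\Phi(12X).$$
Both vectors are symmetric, so the inequality between the two ends holds for every convex $\Phi$. Replacing the summands one at a time, we get
$$EF(\xi)\le EF(24\,\Xi/\sqrt m),\qquad \Xi=m^{-1/2}\sum_{i\le m}X_i.$$

Write $\Xi=\Xi'+\Xi''$, where $\Xi'$ retains the coordinates of absolute value at most $c$. The coordinates of $\Xi'$ are independent, symmetric and bounded by $c$. So the contraction principle and (4.15) give
$$E\sup_yy\cdot\Xi'\le c\,E\sup_yy\cdot X\le2c.$$
Fourth moments give $E|\Xi''|^2\le3D/c^2$. Since $F(z'+z'')\le\sup_yy\cdot z'+|z''|^2$, we obtain
$$mE|\theta(G_{\hat t})-\theta(G_t)|^2\le C'\big(c\sqrt m/D+c^{-2}\big).$$
The choice $c=(D/\sqrt m)^{1/3}$ gives the stated bound when $Q$ is known.

The risk of the estimate built for $Q$ is continuous on the simplex $\mathcal P$. So for any $\epsilon>0$ it obeys the same bound, up to $\epsilon$, whenever $GK$ lies in some open neighbourhood of $Q$. Finitely many such neighbourhoods cover the compact set $\{GK:G\in\mathcal P\}$, and this cover has a positive Lebesgue number. As $N\to\infty$, the empirical law of the $Y_j$ therefore selects a neighbourhood containing $GK$ with probability tending to 1, uniformly in $G$. The selection is independent of the $U_i$ and the loss is bounded. The proposition follows. $\square$

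**Proof of Proposition 3.** Let $\mathcal U$ consist of a point $0$ and the pairs $(j,z)$ with $j\in\{1,\dots,J,*\}$ and $z=\pm1$. Let $Y=0$ at $0$ and $Y=j$ at $(j,z)$. Put $h(0)=0$, $h(*,z)=z$, and $h(j,z)=z/2$ for $j\le J$.

For $\xi\in\{-1,1\}^J$, let $G_\xi$ put mass $1/(2m)$ on each $(j,\xi_j)$ and the remaining mass on $0$. Let $B_\xi$ be the Hellinger ball of radius $\rho$ around $G_\xi$, and put $\omega=1-(1-\rho^2)^2\sim2\rho^2$.

Every $G\in B_\xi$ gives mass at most $\omega$ to the complement of the support of $G_\xi$. Take $v(j)=\xi_j/2$ for $1\le j\le J$, and $v(0)=v(*)=0$. Then $h-Kv$ vanishes on that support and is bounded by 1. Hence
$$R(m,N;B_\xi)\le(\omega+1/k)/m=(1+o(1))\,\omega/m. \tag{4.16}$$

Let $G_{\xi,s}=(1-\omega)G_\xi+\omega\mu_s$, where $\mu_s$ is the law on the points $(*,z)$ under which $z$ has mean $s$. Then $G_{\xi,s}\in B_\xi$, and
$$\theta(G_{\xi,s})=\frac{1-\omega}{4m}\sum_j\xi_j+\omega s.$$
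Give $\xi$ the uniform prior. Independently, give $s$ the prior of Lemma 4.4 for $g=z\,1(j=*)$, $\tau=1$ and $\mathcal I=m\omega$.

The likelihood factorizes, so $\xi_1,\dots,\xi_J$ and $s$ are independent given the data, and their contributions to the Bayes risk add. The law of $Y$ does not depend on them, and each $\xi_j$ is unseen in the direct sample with probability at least $1/2$. The Bayes risk is therefore at least
$$\frac{J(1-\omega)^2}{32m^2}+\frac{\omega^2}{(\sqrt{m\omega}+1)^2}=(1+o(1))\frac\omega m\Big(1+\frac J{64m\rho^2}\Big).$$
Comparison with (4.16) completes the proof. $\square$

## 5 References

Bickel, P.J. and Ritov, Y. (1993). "Efficient estimation using both direct and indirect observations," *Teor. Veroyatnost. i Primenen.*, 38, pp. 233-258.

Cai, T.T. and Low, M.G. (2011). "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, 39, pp. 1012-1041.

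Chen, Y.-C. (2026). "On efficiency gains via augmenting a tiny sample with a massive auxiliary sample," arXiv:2608.26610.

Daras, G., Cherapanamjeri, Y. and Daskalakis, C. (2024). "How much is a noisy image worth? Data scaling laws for ambient diffusion," arXiv:2411.02780.

Donoho, D.L. (1994). "Statistical estimation and optimal recovery," *Ann. Statist.*, 22, pp. 238-270.

Donoho, D.L. and Liu, R.C. (1991). "Geometrizing rates of convergence, II," *Ann. Statist.*, 19, pp. 633-667.

Gill, R.D. and Levit, B.Y. (1995). "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1, pp. 59-79.

Halmos, P.R. and Savage, L.J. (1949). "Application of the Radon–Nikodym theorem to the theory of sufficient statistics," *Ann. Math. Statist.*, 20, pp. 225-241.

Hodges, J.L. and Lehmann, E.L. (1950). "Some problems in minimax point estimation," *Ann. Math. Statist.*, 21, pp. 182-197.

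Ibragimov, I.A. and Hasminskii, R.Z. (1983). "On asymptotic efficiency in the presence of an infinite-dimensional nuisance parameter," *Lecture Notes in Mathematics*, 1021, pp. 195-229, Springer.

Ignatiadis, N. and Wager, S. (2022). "Confidence intervals for nonparametric empirical Bayes analysis," *J. Amer. Statist. Assoc.*, 117, pp. 1149-1166.

Juditsky, A.B. and Nemirovski, A.S. (2009). "Nonparametric estimation by convex programming," *Ann. Statist.*, 37, pp. 2278-2300.

Klaassen, C.A.J. (1987). "Consistent estimation of the influence function of locally asymptotically linear estimators," *Ann. Statist.*, 15, pp. 1548-1562.

Polyanskiy, Y. and Wu, Y. (2021). "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

Testa, L., Xu, Q., Lei, J. and Roeder, K. (2025). "Semiparametric semi-supervised learning for general targets under distribution shift and decaying overlap," arXiv:2505.06452.

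van der Vaart, A.W. (1994). "Maximum likelihood estimation with partially censored data," *Ann. Statist.*, 22, pp. 1896-1916.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.

Vardi, Y. and Zhang, C.-H. (1992). "Large sample study of empirical distributions in a random-multiplicative censoring model," *Ann. Statist.*, 20, pp. 1022-1039.

Xu, Z., Witten, D. and Shojaie, A. (2025). "A unified framework for semiparametrically efficient semi-supervised learning," arXiv:2502.17741.

Zhang, A., Brown, L.D. and Cai, T.T. (2019). "Semi-supervised inference: general theory and estimation of means," *Ann. Statist.*, 47, pp. 2538-2566.
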